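\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\U{\mathbb{U}_n}
\def\R{\mathbb{R}}
\def\G{\mathcal{G}}
\def\bX{\bm X}
\def\bD{\bm D}
\def\bb{\bm\beta}
\def\bd{\bm\delta}
\def\hd{\widehat{\bm\delta}}
\def\bPsi{\bm\Psi}
\def\Om{\mathbf\Omega}
\def\hW{\widehat{\mathbf W}}
\def\hJ{\widehat{\mathbf J}}
\allowdisplaybreaks

\title{\bf Elementary proofs for inference in high-dimensional convoluted rank regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convoluted rank regression fits a sparse linear model with a smooth convex loss and without
moment conditions on the errors. Cai, Guo, Lian and Zhu proved that a debiased version of the
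estimator has a uniform Bahadur representation, and that its largest coordinate error is
approximately distributed as a Gaussian maximum. The loss is a U-statistic and the dimension may
grow exponentially, so this result appears to need substantial limit theory. We give a short
proof under the original assumptions and with the original rates. Given the errors, the score is
a weighted sum of independent predictors, which leaves no degenerate U-statistic to analyze. The
assumptions also permit a one-pass Lindeberg argument, which we give in full. No central limit,
anti-concentration or Gaussian comparison theorem is quoted. The same three lemmas justify the
multiplier bootstrap and its studentized version. We also give a short proof of the error bounds
for the initial penalized estimator.
\end{abstract}

\noindent{\it Keywords:} Bahadur representation, Lindeberg method, multiplier bootstrap,
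simultaneous confidence intervals, smoothed ranks.

\section{Introduction}

Heavy-tailed errors are common in regressions with many predictors, and rank methods deal with
them at little cost in efficiency. Rank regression goes back to \citet{jaeckel}, and
\citet{wang} developed its penalized version in high dimensions. \citet{zhou} made the loss
differentiable by convolving it with a kernel, as \citet{tan} had done for sparse quantile
regression.

Penalized estimators are biased and do not directly give confidence intervals. Following the
debiasing approach of \citet{vdg} and \citet{yan}, \citet{cglz} corrected the convoluted rank
estimator by one Newton step. Their main result is a Gaussian approximation for the maximal error
of the corrected estimator (their Theorem 3.1), which rests on a Bahadur representation (their
Theorem 2.2). Related recent work treats partial Gini covariances \citep{gini}, partially linear
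models \citep{yang} and distributed data \citep{dcrr}.

\citet{cglz} point to two sources of difficulty: the loss is a U-statistic, and simultaneous
inference requires limit theorems in growing dimension. General theory is available for both. See
\citet{chen} and \citet{imai} for U-statistics, and \citet{fk}, \citet{cckk22,cckk26} and
\citet{lm} for independent sums. That theory relies on tools such as maximal inequalities for
degenerate kernels, Stein's method and iterated Lindeberg arguments. We show that the present
problem needs none of them, for three reasons.

First, the score at the true parameter is exactly $2n^{-1}\sum_i r_i\bX_i$, where $r_i$ is a
smoothed rank of the $i$th error. These ranks are independent of the predictors. Linearizing the
$p$-dimensional U-statistic therefore amounts to bounding the variance of one scalar average.
Second, the Hessian can be bounded at all parameter values at once by the Cauchy--Schwarz
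inequality, so the estimated residuals require no empirical process theory. Third, the
assumptions force $\log^6p=o(n)$ and a limiting covariance with eigenvalues bounded below. In
this range one pass of Lindeberg's method suffices. A single derivative estimate then yields the
anti-concentration bound, the central limit theorem and the Gaussian comparison for the
bootstrap.

The ingredients have precedents. The rank form of the unsmoothed score is used by
\citet{jaeckel} and \citet{wang}, and replacing ranks by population scores is the classical
method of \citet{hajek}. We use the averaging device of \citet{hoeffding}. The debiasing algebra
and the treatment of the inverse Hessian follow \citet{vdg}, \citet{clime} and \citet{yan}. The
derivative estimate is due to \citet{bentkus} and \citet{aht}; see also
\citet[Lemma 2.2]{fk}. Its anti-concentration consequence is a special case of the inequality of
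\citet{nazarov}. Smoothing by the Gaussian part of a Lindeberg hybrid is taken from
\citet{lopes} and \citet{kr}, and the threshold $\log^6p=o(n)$ also appears in
\citet[Remark 1.4]{fk}. Our central limit lemma is weaker than the best known ones, and its merit
is its short proof. The proofs of \citet{cglz} are in a supplement that we have not seen, so our
comparison is with the approach described in their article. The standard debiasing steps are
likely to overlap with theirs.

In summary, the paper contains the following.
\begin{itemize}
\item Firstly, we prove the Bahadur representation and the Gaussian approximation, quoting only
textbook properties of sub-Gaussian and sub-exponential variables.
\item Secondly, we deduce both bootstrap theorems from the same lemmas, and remove a
$\log\log p$ factor from their growth condition.
\item Thirdly, we prove the error bounds for the penalized estimator without a peeling argument.
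This part is logically separate, since the other theorems take the error bound as a hypothesis.
\end{itemize}

Section \ref{sec2} defines the estimator and states its error bounds and Bahadur representation.
Section \ref{sec3} states the Gaussian and bootstrap approximations, and Section \ref{sec4}
concludes. The theorems carry the same numbers as in \citet{cglz}. Complete proofs are in the
Supplementary Material at the end of this paper.

\medskip\noindent\textbf{Notations:} For a vector, $\|\cdot\|_r$ is the usual norm, and
$\|\bm a\|_\G=\max_{k\in\G}|a_k|$ for a nonempty set $\G\subseteq\{1,\dots,p\}$. For a matrix,
$\|\mathbf A\|_{\max}=\max_{j,k}|a_{jk}|$, $\|\mathbf A\|_\infty=\max_j\sum_k|a_{jk}|$ and
$\|\mathbf A\|_{\ell_1}=\sum_{j,k}|a_{jk}|$. The sub-Gaussian and sub-exponential norms are
$\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. The letters $c,C$ denote positive constants that
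depend only on the constants in the assumptions and may change from line to line. We take
$p\ge2$ and write $\ell=\log(ep)\asymp\log p$. The average over pairs is
$\U f=\{n(n-1)\}^{-1}\sum_{i\ne j}f_{ij}$, and the indices $i,j$ are usually omitted inside $\U$.

\section{The debiased convoluted rank estimator}\label{sec2}

Let $Y_i=\bX_i^\top\bb^*+\epsilon_i$, $i=1,\dots,n$, with i.i.d.\ pairs $(\bX_i,\epsilon_i)$.
The predictor $\bX_i\in\R^p$ is centered, has covariance $\mathbf\Sigma$, and is independent of
$\epsilon_i$. The support $\mathcal S$ of $\bb^*$ has size $s\ge1$. For a kernel $K$ and
bandwidth $h$, put $K_h=h^{-1}K(\cdot/h)$. The loss $L_h$ is the convolution of $|\cdot|$ with
$K_h$. We use it only through
\[
L_h'(u)=\int_{-u}^uK_h(v)\,dv,\qquad L_h''(u)=2K_h(u).
\]
Write $\bD_{ij}=\bX_i-\bX_j$ and $\zeta_{ij}=\epsilon_i-\epsilon_j$. The penalized estimator
$\widehat\bb_h$ minimizes
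\begin{equation}\label{pen}
\U L_h(Y_i-Y_j-\bD_{ij}^\top\bb)+\sum_{k=1}^pp_\lambda(|\beta_k|).
\end{equation}
At $\bb^*+\bd$, the negative gradient and the Hessian of the first term are
\[
\bPsi(\bd)=\U\{L_h'(\zeta-\bD^\top\bd)\bD\},\qquad
\mathbf H(\bd)=\U\{L_h''(\zeta-\bD^\top\bd)\bD\bD^\top\}.
\]
Set $\kappa=\E L_h''(\zeta_{12})$, $\mathbf J=\E\mathbf H(\bm0)=2\kappa\mathbf\Sigma$ and
$\Om=(\omega_{jk})=\mathbf J^{-1}$. The population loss is convex, with gradient zero and Hessian
$\mathbf J$ at $\bb^*$. Hence its minimizer, denoted $\bb_h^*$ by \citet{cglz}, is $\bb^*$.

Let $\hd=\widehat\bb_h-\bb^*$ and $\hJ=\mathbf H(\hd)$. Both $\hJ$ and $\bPsi(\hd)$ can be
computed from the predictors and the residuals
$\widehat\epsilon_i=Y_i-\bX_i^\top\widehat\bb_h$. Let $\hW=(\widehat\omega_{jk})$ be any solution
of
\begin{equation}\label{clime}
\min_{\mathbf W}\|\mathbf W\|_{\ell_1}\quad\text{subject to}\quad
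\|\mathbf W\hJ-\mathbf I\|_{\max}\le\gamma_n .
\end{equation}
The debiased estimator is $\widetilde\bb_h=\widehat\bb_h+\hW\bPsi(\hd)$.

We use the following assumptions.
\begin{itemize}
\item[(A1)] $\|\bm u^\top\bX_i\|_{\psi_2}\le v_0$ for all unit vectors $\bm u$, and the
eigenvalues of $\mathbf\Sigma$ lie in $[c_\Sigma,C_\Sigma]\subset(0,\infty)$.
\item[(A2)] $K$ is an even, bounded, Lipschitz probability density with $K\ge k_0>0$ on $[-1,1]$,
and $h\ge c_h>0$.
\item[(A3)] $\zeta_{12}$ has an $L_0$-Lipschitz density $g$ with $g(0)\ge\underline g>0$.
\item[(A4)] $p_\lambda$ is differentiable on $[0,\infty)$, and
$(a\lambda-\mu t)_+\le p_\lambda'(t)\le a\lambda$ for constants $a>0$ and
$0\le\mu<8c_\Sigma k_0\underline g/3$.
\end{itemize}
Each follows from the assumption with the same label in \citet{cglz}. In (A2), the Lipschitz
property expresses their bound on $K'$. In (A4), their monotonicity conditions give
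$0\le p_\lambda'(t)\le p_\lambda(t)/t\le p_\lambda'(0+)=a\lambda$, and their convexity condition
gives $p_\lambda'(t)+\mu t\ge a\lambda$. Assumptions (A3) and (A4) are used only in the first
theorem.

\begin{theorem}\label{thm:rate}
Assume (A1)--(A4) and $h\le\underline g/(2L_0)$. Let $\lambda\asymp\sqrt{\log(p)/n}$ with
$\lambda\ge C_0\sqrt{\log(p)/n}$ for a sufficiently large constant $C_0$. Suppose that either
\begin{itemize}
\item[(i)] the minimization is over $\|\bb\|_1\le R$, where $\|\bb^*\|_1\le R$ and
$R^2\log p=o(n)$; or
\item[(ii)] the minimization is unconstrained, $p_\lambda(t)=\lambda t$, and $s\log p=o(n)$.
\end{itemize}
Then any local minimizer $\widehat\bb_h$ of \eqref{pen} satisfies
$\|\widehat\bb_h-\bb^*\|_2=O_p(\sqrt{s\log(p)/n})$ and
\begin{equation}\label{l1}
\|\widehat\bb_h-\bb^*\|_1=O_p\big(s\sqrt{\log(p)/n}\big).
\end{equation}
\end{theorem}

The growth conditions in (i) and (ii) follow from those of the original theorem. We have made
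explicit two customary requirements that it leaves implicit: the constant in $\lambda$ is large
enough, and $\bb^*$ is feasible. From now on, $\widehat\bb_h$ may be any estimator satisfying
\eqref{l1}.

\begin{itemize}
\item[(B1)] $\max_j\sum_k|\omega_{jk}|^q\le C_\omega$ for some $q\in(0,1)$, and
$\gamma_n\asymp sn^{-1/2}\log^2p$.
\end{itemize}

\begin{theorem}\label{thm:bahadur}
Assume \eqref{l1}, (A1), (A2), (B1) and $\log p=O(\sqrt n)$. Then \eqref{clime} is feasible with
probability tending to one, and
\[
\sqrt n\,\big\|\widetilde\bb_h-\bb^*-\mathbf J^{-1}\bPsi(\bm0)\big\|_\infty
=O_p\bigg(\Big\{\frac{s\log^{(5-4q)/(2-2q)}p}{\sqrt n}\Big\}^{1-q}
+\frac{s^2\log^{5/2}p}{\sqrt n}\bigg).
\]
\end{theorem}

The two terms are of order $\gamma_n^{1-q}\sqrt\ell$ and $\gamma_ns\sqrt\ell$. The first comes
from estimating $\mathbf J^{-1}$, and the second is the bias left after the Newton step.

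\section{Simultaneous inference}\label{sec3}

Fix a nonempty set $\G\subseteq\{1,\dots,p\}$, which may depend on $n$. For random vectors
$\bm T$ and $\bm Z$, put
\[
d(\bm T,\bm Z)=\sup_{t\in\R}\big|\P(\|\bm T\|_\G\le t)-\P(\|\bm Z\|_\G\le t)\big|.
\]
We write $d^*(\bm T,\bm Z)$ when the law of $\bm T$ is taken conditionally on the data.

\subsection{Gaussian approximation in high dimensions}

Define $\rho(x)=\E L_h'(x-\epsilon_1)$ and $\sigma^2=\E\rho^2(\epsilon_1)$. Let
$\bm Z_n\sim N(\bm0,\mathbf\Sigma_Z)$ with $\mathbf\Sigma_Z=\sigma^2\kappa^{-2}\mathbf\Sigma^{-1}$.
\begin{itemize}
\item[(C1)] $\epsilon_1$ has a density that is bounded below by a positive constant on
$[-\delta_1,\delta_1]$, for some constant $\delta_1>0$.
\end{itemize}
The main theorem is as follows.

\begin{theorem}\label{thm:main}
Assume \eqref{l1}, (A1), (A2), (B1), (C1), $s^2\log^3p=o(\sqrt n)$ and
\begin{equation}\label{growth}
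s\log^{(3-2q)/(1-q)}p=o(\sqrt n).
\end{equation}
Then $d\big(\sqrt n(\widetilde\bb_h-\bb^*),\bm Z_n\big)\to0$.
\end{theorem}

The original statement also assumes a continuous error density and
$\log^5(np)=O(n^{1-\iota})$ for some $\iota\in(0,1)$. The first is not needed, and the second
follows from \eqref{growth}.

\subsection{The multiplier bootstrap}

Let $e_1,\dots,e_n$ be independent standard normal variables, independent of the data. To
estimate the quantiles of $\|\bm Z_n\|_\G$, \citet{cglz} proposed
\[
\bm T_{boot}=\sqrt n\,\hW\,
\U\{L_h'(\widehat\epsilon_i-\widehat\epsilon_j)\bD_{ij}(e_i+e_j)\}.
\]

\begin{theorem}\label{thm:boot}
Assume \eqref{l1}, (A1), (A2), (B1), (C1) and \eqref{growth}. Then
$d^*(\bm T_{boot},\bm Z_n)=o_p(1)$.
\end{theorem}

The original condition has an additional factor $(\log\log p)^{1/(1-q)}$ on the left of
\eqref{growth}. For intervals of unequal widths, let $\widehat{\mathbf S}$ and $\mathbf S$ be the
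diagonal parts of $\hW$ and $\Om$.

\begin{theorem}\label{thm:stud}
Under the assumptions of Theorem \ref{thm:main},
\[
d\big(\sqrt n\,\widehat{\mathbf S}^{-1/2}(\widetilde\bb_h-\bb^*),\mathbf S^{-1/2}\bm Z_n\big)\to0.
\]
Under those of Theorem \ref{thm:boot},
$d^*(\widehat{\mathbf S}^{-1/2}\bm T_{boot},\mathbf S^{-1/2}\bm Z_n)=o_p(1)$.
\end{theorem}

These results justify the simultaneous intervals
$\widetilde\beta_{h,k}\pm(\widehat\omega_{kk}/n)^{1/2}Q^\star_{1-\alpha}$, $k\in\G$, where
$Q^\star_{1-\alpha}$ is the conditional $(1-\alpha)$-quantile of
$\|\widehat{\mathbf S}^{-1/2}\bm T_{boot}\|_\G$.

\section{Conclusions and discussions}\label{sec4}

The inference theory for debiased convoluted rank regression follows from one lemma on the score
and Hessian and two lemmas on Gaussian smoothing. The argument depends on two features of the
model. The errors are independent of the predictors, which lets us condition on the smoothed
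ranks. The bandwidth is bounded below, which makes $L_h''$ uniformly Lipschitz. Heteroscedastic
errors and the unsmoothed rank loss would each need further arguments.

\section*{Supplementary Material}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

Sections \ref{s1}--\ref{s4} prove the main theorem. Section \ref{s5} treats the bootstrap, and
Section \ref{s6} proves Theorem \ref{thm:rate}. We use these textbook facts
\citep[Sections 2.5--2.7]{vershynin}.
\begin{itemize}
\item[(F1)] For independent centered variables,
$\|\sum_iV_i\|_{\psi_2}^2\le C\sum_i\|V_i\|_{\psi_2}^2$. If all coordinates of $\bm V\in\R^p$
have $\psi_2$-norm at most $v$, then $\P(|V_k|>t)\le2e^{-ct^2/v^2}$ and
$\E\|\bm V\|_\infty^4\le Cv^4\ell^2$.
\item[(F2)] $\|VV'\|_{\psi_1}\le\|V\|_{\psi_2}\|V'\|_{\psi_2}$. If $\|V\|_{\psi_1}\le C$, then
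$\E e^{u(V-\E V)}\le e^{Cu^2}$ for $|u|\le c$.
\end{itemize}
By (A2), $L_h'$ is odd and nondecreasing, $|L_h'|\le1$, and $L_h''$ is bounded and Lipschitz
uniformly in $h\ge c_h$.

\subsection{The score and the Hessian}\label{s1}

Let $b_1,\dots,b_n$ be random weights independent of the predictors. Conditioning on the weights
and applying (F1) gives
\begin{equation}\label{weights}
\E\Big\|\sum_ib_i\bX_i\Big\|_\infty^2\le C\ell\sum_i\E b_i^2 .
\end{equation}

Next, let $f_{ij}$ be a function of the $i$th and $j$th observations, and put
$m=\lfloor n/2\rfloor$. As observed by \citet{hoeffding}, $\U f$ is the average, over all
permutations $\pi$, of the i.i.d.\ means $m^{-1}\sum_{i\le m}f_{\pi(2i-1),\pi(2i)}$. If
$\|f_{12}\|_{\psi_1}\le C$, then Jensen's inequality and (F2) give
$\E e^{um(\U f-\E f)}\le e^{Cmu^2}$ for $|u|\le c$. Suppose $\ell=O(n)$, and take $u$ to be a
small multiple of $\sqrt{\ell/n}$. For any family of at most $p^2$ such kernels, we obtain
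\begin{equation}\label{pairs}
\E\max_f|\U f-\E f|\le\frac{\log(2p^2)+Cmu^2}{um}\le C\sqrt{\ell/n}.
\end{equation}
This includes ordinary sample means, for which $f_{ij}$ depends only on $i$.

\begin{lemma}\label{lem:score}
Assume (A1) and (A2), and put $r_i=(n-1)^{-1}\sum_{j\ne i}L_h'(\zeta_{ij})$.
\begin{itemize}
\item[(a)] We have $\E\{r_i-\rho(\epsilon_i)\}^2\le1/(n-1)$. The coordinates of
$\sqrt n\bPsi(\bm0)$ have $\psi_2$-norm at most $C$, and
\[
\Big\|\sqrt n\bPsi(\bm0)-\frac2{\sqrt n}\sum_i\rho(\epsilon_i)\bX_i\Big\|_\infty
=O_p(\sqrt{\ell/n}).
\]
\item[(b)] If $\ell=O(n)$, there is a random variable $M_n=O_p(1)$ such that
\[
\|\mathbf H(\bd)-\mathbf J\|_{\max}\le M_n\big(\sqrt{\ell/n}+\ell\|\bd\|_1\big)
\quad\text{for all }\bd\in\R^p.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Given $\epsilon_i$, the variable $r_i$ is an average of $n-1$ independent variables in
$[-1,1]$ with mean $\rho(\epsilon_i)$. This proves the first claim. Since $L_h'$ is odd,
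\[
\sqrt n\bPsi(\bm0)=\frac2{\sqrt n}\sum_ir_i\bX_i .
\]
The second claim follows from (F1), applied given the errors. The third follows from
\eqref{weights} with $b_i=2n^{-1/2}\{r_i-\rho(\epsilon_i)\}$.

(b) Let $D_k$ be the $k$th coordinate of $\bD$. By \eqref{pairs},
$\|\mathbf H(\bm0)-\mathbf J\|_{\max}=O_p(\sqrt{\ell/n})$ and $\max_k\U D_k^2=O_p(1)$. By (F1) and
Markov's inequality, $\U\|\bD\|_\infty^4=O_p(\ell^2)$. Finally, since $L_h''$ is Lipschitz,
\begin{align*}
\|\mathbf H(\bd)-\mathbf H(\bm0)\|_{\max}
&\le C\|\bd\|_1\max_k\U\big(|D_k|\,\|\bD\|_\infty^2\big)\\
&\le C\|\bd\|_1\big(\max_k\U D_k^2\big)^{1/2}\big(\U\|\bD\|_\infty^4\big)^{1/2}.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:bahadur}}\label{s2}

Put $\overline{\mathbf H}=\int_0^1\mathbf H(t\hd)\,dt$. Then
$\bPsi(\hd)=\bPsi(\bm0)-\overline{\mathbf H}\hd$, and so
\begin{equation}\label{identity}
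\widetilde\bb_h-\bb^*-\Om\bPsi(\bm0)
=(\hW-\Om)\bPsi(\bm0)+(\mathbf I-\hW\overline{\mathbf H})\hd .
\end{equation}
By Lemma \ref{lem:score}(b) and \eqref{l1},
\begin{equation}\label{hess}
\|\hJ-\mathbf J\|_{\max}+\|\overline{\mathbf H}-\mathbf J\|_{\max}
=O_p(s\ell^{3/2}/\sqrt n)=O_p(\gamma_n/\sqrt\ell).
\end{equation}
Also, $\Om$ is symmetric and $\|\Om\|_\infty\le C_\omega^{1/q}$. By passing to subsequences, we
may assume that either $p\to\infty$ or $p$ is constant.

Suppose $p\to\infty$. By \eqref{hess}, $\|\Om\hJ-\mathbf I\|_{\max}=o_p(\gamma_n)$, so $\Om$ is
feasible in \eqref{clime} with probability tending to one. The program separates over rows.
Hence, on this event, $\sum_k|\widehat\omega_{jk}|\le\sum_k|\omega_{jk}|$ for every $j$. In
particular $\|\hW\|_\infty=O_p(1)$. For $\mathbf A\in\{\mathbf J,\overline{\mathbf H}\}$, it
follows that
\begin{equation}\label{inverse}
\|\hW\mathbf A-\mathbf I\|_{\max}\le\gamma_n+\|\hW\|_\infty\|\mathbf A-\hJ\|_{\max}=O_p(\gamma_n).
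\end{equation}
Since $\hW-\Om=(\hW\mathbf J-\mathbf I)\Om$, we get $t_n:=\|\hW-\Om\|_{\max}=O_p(\gamma_n)$. The
triangle inequality gives
\[
|\widehat\omega_{jk}-\omega_{jk}|\le|\widehat\omega_{jk}|-|\omega_{jk}|+2\min(|\omega_{jk}|,t_n).
\]
Sum over $k$ and use $\min(x,t)\le x^qt^{1-q}$ to obtain
\begin{equation}\label{W}
\|\hW-\Om\|_\infty=O_p(\gamma_n^{1-q}).
\end{equation}

If $p$ is constant, then $\gamma_n\to0$. By \eqref{hess}, $\hJ^{-1}$ exists with probability
tending to one, is feasible, and is $O_p(1)$. Thus again $\|\hW\|_\infty=O_p(1)$, so
\eqref{inverse} holds and $t_n=O_p(\gamma_n)$. Now \eqref{W} follows from
$\|\hW-\Om\|_\infty\le pt_n$.

Lemma \ref{lem:score}(a) and (F1) give $\|\bPsi(\bm0)\|_\infty=O_p(\sqrt{\ell/n})$. By \eqref{W},
\eqref{inverse} and \eqref{l1}, the two terms on the right of \eqref{identity} have sup-norms
$O_p(\gamma_n^{1-q}\sqrt{\ell/n})$ and $O_p(\gamma_ns\sqrt{\ell/n})$. This is the stated bound.
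\qed

\subsection{Gaussian smoothing}\label{s3}

Let $\bm N\sim N(\bm0,\mathbf I_p)$ be independent of all other variables. For $\tau>0$, put
$F_{t,\tau}(\bm x)=\P(\|\bm x+\tau\bm N\|_\G\le t)$.

\begin{lemma}\label{lem:smooth}
For $1\le m\le4$ and all $t$ and $\bm x$,
\[
\sum_{j_1,\dots,j_m}|\partial_{j_1}\cdots\partial_{j_m}F_{t,\tau}(\bm x)|
\le C(\sqrt\ell/\tau)^m .
\]
Moreover, $t\mapsto F_{t,\tau}(\bm x)$ is Lipschitz with constant $C\sqrt\ell/\tau$.
\end{lemma}

\begin{proof}
By scaling, take $\tau=1$. The function is continuous in $t$ and vanishes for $t\le0$, so take
$t>0$. Let $\Phi$ be the standard normal distribution function. For $1\le k\le4$, we have
$|\Phi^{(k+1)}(z)|\le C(1+|z|)^k\Phi'(z)$. Integrate over $z\le y$, treating $|z|\le2\sqrt\ell$
and $|z|>2\sqrt\ell$ separately. This gives
\[
|\Phi^{(k)}(y)|\le C\ell^{k/2}\{\Phi(y)+1/p\}.
\]
Now $F_{t,1}=\prod_{j\in\G}u_j$, where $1-u_j=\Phi(x_j-t)+\Phi(-x_j-t)$. Put $v_j=1-u_j+1/p$ and
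$V=\sum_{j\in\G}v_j$. The $k$th derivative of $u_j$, in $x_j$ or in $t$, is at most
$C\ell^{k/2}v_j$ in absolute value.

Consider a partial derivative of order $m$ whose distinct indices form the set $I\subseteq\G$.
Since $u_j\le e^{-(1-u_j)}$, the undifferentiated factors have product at most $e^{1+|I|-V}$. The
derivative is therefore bounded by $C\ell^{m/2}e^{-V}\prod_{j\in I}v_j$. Each $I$ arises from at
most $4^4$ index tuples, and
\[
\sum_I\prod_{j\in I}v_j\le\prod_{j\in\G}(1+v_j)\le e^V .
\]
This proves the first claim. By the product rule, the same bound with $m=1$ applies to
$\partial_tF_{t,1}$.
\end{proof}

Let $\bm Z\sim N(\bm0,\mathbf\Gamma)$, where the eigenvalues of $\mathbf\Gamma$ lie in $[c_0,C]$
for a constant $c_0>0$. In law, $\bm Z$ is $\sqrt{c_0}\bm N$ plus an independent vector. By Lemma
\ref{lem:smooth}, the distribution function of $\|\bm Z\|_\G$ is then $C\sqrt\ell$-Lipschitz.
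Consequently, for any random vectors $\bm T,\bm T'$ and any $\eta>0$,
\begin{equation}\label{perturb}
d(\bm T',\bm Z)\le d(\bm T,\bm Z)+C\eta+\P\big(\|\bm T'-\bm T\|_\infty>\eta/\sqrt\ell\big).
\end{equation}

\begin{lemma}\label{lem:clt}
Let $\bm Z$ be as above. Let $\bm\xi_1,\dots,\bm\xi_n$ be i.i.d.\ centered vectors whose
coordinates have $\psi_2$-norm at most $C$. Put $\bm T=n^{-1/2}\sum_i\bm\xi_i$ and
$\Delta=\|\E\bm\xi_1\bm\xi_1^\top-\mathbf\Gamma\|_{\max}$. Then
\[
d(\bm T,\bm Z)\le C\big(\ell^2\Delta+\ell^3/\sqrt n\big)^{1/3}.
\]
\end{lemma}

\begin{proof}
Define $\eta$ by $\eta^3=\ell^2\Delta+\ell^3/\sqrt n$. We may assume $\eta\le1$. Put
$\tau=\eta^2/\ell$, so that $n^{-1/2}\le\tau\le1$. Markov's inequality gives
$\P(\|\tau\bm N\|_\infty>\eta/\sqrt\ell)\le C\eta$. Two applications of \eqref{perturb} then give
\[
d(\bm T,\bm Z)\le d(\bm T+\tau\bm N,\bm Z+\tau\bm N)+C\eta
=\sup_t|\E F_{t,\tau}(\bm T)-\E F_{t,\tau}(\bm Z)|+C\eta .
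\]
Let $\bm z_1,\dots,\bm z_n$ be independent copies of $\bm Z$, independent of the $\bm\xi_i$, and
set
\[
F_i(\bm x)=\E F_{t,\tau}\Big(\bm x+n^{-1/2}\sum_{j<i}\bm z_j+n^{-1/2}\sum_{j>i}\bm\xi_j\Big).
\]
By telescoping,
\[
\E F_{t,\tau}(\bm T)-\E F_{t,\tau}(\bm Z)
=\sum_{i=1}^n\E\{F_i(\bm\xi_i/\sqrt n)-F_i(\bm z_i/\sqrt n)\}.
\]
Each $\bm z_j$ contains an independent $N(\bm0,c_0\mathbf I)$ component. Hence $F_i$ is an average
of translates of $F_{t,\tau_i}$, where $\tau_i^2=\tau^2+c_0(i-1)/n$. It therefore satisfies the
derivative bounds of Lemma \ref{lem:smooth} with $\tau_i$ in place of $\tau$.

Expand $F_i$ at $\bm0$ to third order, with a fourth-order remainder. The terms of orders zero and
one cancel. The second moments differ by at most $\Delta$, every mixed third moment is bounded by
$C$, and $\E\|\bm\xi_i\|_\infty^4+\E\|\bm z_i\|_\infty^4\le C\ell^2$. Since
$\tau\le\tau_i\le C$, the $i$th summand is at most
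\[
C\Big(\frac{\ell\Delta}{n\tau_i^2}+\frac{\ell^{3/2}}{n^{3/2}\tau_i^3}
+\frac{\ell^4}{n^2\tau_i^4}\Big)
\le\frac C{n\tau_i^3}\Big(\ell\Delta+\frac{\ell^{3/2}}{\sqrt n}+\frac{\ell^4}{n\tau}\Big)
\]
in absolute value. Moreover,
$n^{-1}\sum_i\tau_i^{-3}\le n^{-1}\tau^{-3}+\int_0^\infty(\tau^2+c_0u)^{-3/2}du\le C/\tau$. The
whole sum is thus bounded by
\[
C\Big(\frac{\ell^2\Delta}{\eta^2}+\frac{\ell^{5/2}}{\eta^2\sqrt n}+\frac{\ell^6}{\eta^4n}\Big)
\le C(\eta+\eta+\eta^2).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{s4}

We first check that $\mathbf\Sigma_Z$ has eigenvalues in $[c,C]$. We have
$\kappa\le2h^{-1}\sup K$ and, by (B1), $(2\kappa C_\Sigma)^{-1}\le\omega_{11}\le C$. Thus
$\kappa\asymp1$ and $h\le C$. Put $x_0=\min(\delta_1,c_h/2)$. For $|x|\le x_0$,
\[
\rho'(x)=2\E K_h(x-\epsilon_1)\ge2k_0h^{-1}\P(|\epsilon_1|\le x_0)\ge c .
\]
Hence $\rho^2(x)+\rho^2(-x)\ge cx^2$ on this interval, and (C1) gives $c\le\sigma^2\le1$, as
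needed.

The vectors $\bm\xi_i=2\rho(\epsilon_i)\Om\bX_i$ are i.i.d.\ and centered, with covariance
$4\sigma^2\Om\mathbf\Sigma\Om=\mathbf\Sigma_Z$. Their coordinates have $\psi_2$-norm at most $C$.
Condition \eqref{growth} says that $\gamma_n^{1-q}\ell\to0$, and it implies $\ell^3/\sqrt n\to0$.
The other growth condition says that $\gamma_ns\ell\to0$. Theorem \ref{thm:bahadur} and Lemma
\ref{lem:score}(a) therefore give
\begin{equation}\label{linear}
\Big\|\sqrt n(\widetilde\bb_h-\bb^*)-n^{-1/2}\sum_i\bm\xi_i\Big\|_\infty=o_p(\ell^{-1/2}).
\end{equation}
By Lemma \ref{lem:clt} with $\Delta=0$, we have $d(n^{-1/2}\sum_i\bm\xi_i,\bm Z_n)\to0$. Apply
\eqref{perturb}, letting first $n\to\infty$ and then $\eta\to0$. \qed

\subsection{Proofs of Theorems \ref{thm:boot} and \ref{thm:stud}}\label{s5}

\begin{proof}[Proof of Theorem \ref{thm:boot}]
The properties of $\kappa$, $\mathbf\Sigma_Z$ and $\bm\xi_i$ found in Section \ref{s4} used no
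growth condition. The bound \eqref{W} also holds, since \eqref{growth} implies
$\ell=O(\sqrt n)$. The kernel $L_h'(\widehat\epsilon_i-\widehat\epsilon_j)\bD_{ij}$ is symmetric
in $i,j$. Therefore
$\bm T_{boot}=2n^{-1/2}\hW\sum_ie_i\{\rho(\epsilon_i)\bX_i+\bm R_i\}$, where
\begin{align*}
\bm R_i={}&\{r_i-\rho(\epsilon_i)\}\bX_i-\frac1{n-1}\sum_{j\ne i}L_h'(\zeta_{ij})\bX_j\\
&+\frac1{n-1}\sum_{j\ne i}\{L_h'(\zeta_{ij}-\bD_{ij}^\top\hd)-L_h'(\zeta_{ij})\}\bD_{ij}.
\end{align*}
By \eqref{weights} and Lemma \ref{lem:score}(a), the squared sup-norm of the first line has mean
at most $C\ell/n$. The second line has sup-norm at most
$C\|\hd\|_1(n-1)^{-1}\sum_{j\ne i}\|\bD_{ij}\|_\infty^2$. Hence
\[
\frac1n\sum_i\|\bm R_i\|_\infty^2\le O_p(\ell/n)+C\|\hd\|_1^2\,\U\|\bD\|_\infty^4
=O_p(s^2\ell^3/n).
\]
Applying (F1) given the data, we get $\|n^{-1/2}\sum_ie_i\bm R_i\|_\infty=O_p(\gamma_n)$. By
\eqref{weights}, $\|n^{-1/2}\sum_ie_i\rho(\epsilon_i)\bX_i\|_\infty=O_p(\sqrt\ell)$. With
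$\bm T^e=n^{-1/2}\sum_ie_i\bm\xi_i$, the bound \eqref{W} now yields
\begin{equation}\label{bootlinear}
\|\bm T_{boot}-\bm T^e\|_\infty=O_p(\gamma_n+\gamma_n^{1-q}\sqrt\ell)=o_p(\ell^{-1/2}).
\end{equation}

Given the data, $\bm T^e$ is centered Gaussian with covariance
$n^{-1}\sum_i\bm\xi_i\bm\xi_i^\top$. By \eqref{pairs}, this matrix is at distance
$\Delta=O_p(\sqrt{\ell/n})$ from $\mathbf\Sigma_Z$ in $\|\cdot\|_{\max}$. A centered Gaussian
vector has the same law as the normalized sum of $n$ independent copies of itself. So Lemma
\ref{lem:clt} applies conditionally on the event $\{\Delta\le1\}$, and gives
$d^*(\bm T^e,\bm Z_n)=o_p(1)$. Finally, apply \eqref{perturb} conditionally. For each fixed
$\eta$, its last term is $o_p(1)$ by \eqref{bootlinear} and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stud}]
The diagonal entries of $\Om$ lie in $[c,C]$. By \eqref{W},
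$\|\widehat{\mathbf S}^{-1/2}-\mathbf S^{-1/2}\|_\infty=o_p(1/\ell)$. By \eqref{weights}, both
$n^{-1/2}\sum_i\bm\xi_i$ and $\bm T^e$ have sup-norm $O_p(\sqrt\ell)$. Under their respective
assumptions, \eqref{linear} and \eqref{bootlinear} therefore hold for the studentized statistics,
with $\mathbf S^{-1/2}\bm\xi_i$ in place of $\bm\xi_i$. These vectors still have bounded
coordinate $\psi_2$-norms and covariance eigenvalues in $[c,C]$. The remaining steps of the two
proofs apply unchanged.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}\label{s6}

The basic inequality below follows \citet{lw}. Truncation and contraction are used as in that
paper and in \citet{tan}. Write $x=\|\hd\|_2$ and
$Q(\bd)=\{\bPsi(\bm0)-\bPsi(\bd)\}^\top\bd\ge0$.

\smallskip\noindent\emph{Step 1: the basic inequality.}
By Lemma \ref{lem:score}(a) and the choice of $C_0$,
\[
\E\sum_k\{|\Psi_k(\bm0)|-a\lambda/2\}_+^2\le Cpn^{-1}e^{-cn\lambda^2}\le C/n.
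\]
Hence $\bPsi(\bm0)^\top\hd\le a\lambda\|\hd\|_1/2+O_p(n^{-1/2})x$. The one-sided derivative of
\eqref{pen} at $\widehat\bb_h$ in the feasible direction $-\hd$ is nonnegative. Thus
\[
Q(\hd)\le\bPsi(\bm0)^\top\hd+a\lambda\sum_{k\in\mathcal S}|\widehat\delta_k|
-\sum_{k\notin\mathcal S}p_\lambda'(|\widehat\delta_k|)|\widehat\delta_k| .
\]
By (A4), this gives $Q(\hd)\le O_p(1)\lambda\|\hd\|_1$. It also gives, for some positive
$B_n=O_p(\lambda\sqrt s)$,
\begin{equation}\label{basic}
Q(\hd)+a\lambda\|\hd\|_1/2\le B_nx+\mu x^2 .
\end{equation}

\noindent\emph{Step 2: curvature.}
For $b>0$, put $w(z)=\min_{|y|\le b}L_h''(z+y)$. Since $L_h''\ge0$,
\[
Q(\bd)\ge G(\bd):=\U\big[w(\zeta)\min\{(\bD^\top\bd)^2,b^2\}\big].
\]
By (A2), (A3) and the bound on $h$, we have $\kappa=2\int K(v)g(hv)\,dv\ge2k_0\underline g$. Also
$\E w(\zeta)\ge\kappa-Cb$. From $\min(t^2,b^2)\ge t^2-t^4/b^2$, we get
\[
\E\min\{(\bD^\top\bd)^2,b^2\}\ge2c_\Sigma\|\bd\|_2^2-C\|\bd\|_2^4/b^2 .
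\]
Put $\nu=3c_\Sigma k_0\underline g>\mu$. Choose the constant $b$, and then a constant $b_1$, small
enough that $\E G(\bd)\ge\nu\|\bd\|_2^2$ for $\|\bd\|_2\le b_1$. As $G$ is nondecreasing along
rays, $\E G(\bd)\ge\nu\min(\|\bd\|_2,b_1)^2$ for all $\bd$.

We use symmetrization and contraction in the following form
\citep[Lemma 6.3 and Theorem 4.12]{lt}. If $(z_i,\bm V_i)$ are i.i.d., each $\varphi(z,\cdot)$ is
$A$-Lipschitz and vanishes at zero, and $\varsigma_i$ are independent random signs, then
\[
\E\sup_{\|\bd\|_1\le M}\Big|\sum_i\{\varphi(z_i,\bm V_i^\top\bd)
-\E\varphi(z_i,\bm V_i^\top\bd)\}\Big|\le4AM\,\E\Big\|\sum_i\varsigma_i\bm V_i\Big\|_\infty .
\]
Apply this, with (F1), to each i.i.d.\ mean in Hoeffding's average. We obtain
$\E\sup_{\|\bd\|_1\le M}|G(\bd)-\E G(\bd)|\le CM\lambda$. Thus, for any random vector $\bm v$,
\begin{equation}\label{curv}
\lambda\|\bm v\|_1=o_p(1)\quad\Longrightarrow\quad
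G(\bm v)\ge\nu\min(\|\bm v\|_2,b_1)^2-o_p(1).
\end{equation}

\noindent\emph{Step 3: consistency.}
In case (i), $\lambda\|\hd\|_1\le2\lambda R\to0$, so $Q(\hd)=o_p(1)$ by Step 1. Then \eqref{curv}
gives $x=o_p(1)$. In case (ii), we may take $\mu=0$, and $B_n=o_p(1)$. Put
$\theta=1/\max(1,x)$ and $\bm v=\theta\hd$. Convexity of the loss gives
$Q(\bm v)\le\theta Q(\hd)$. By \eqref{basic}, $Q(\bm v)+a\lambda\|\bm v\|_1/2\le B_n$. Since
$\|\bm v\|_2=\min(x,1)$, \eqref{curv} again gives $x=o_p(1)$.

\smallskip\noindent\emph{Step 4: the rate.}
Put $\bm v=b_1\hd/x$ on the event $\{B_n<x\le b_1\}$, and $\bm v=\bm0$ elsewhere. By
\eqref{basic}, $\lambda\|\bm v\|_1\le Cx=o_p(1)$. Note that $G(\theta\bm v)\ge\theta^2G(\bm v)$ for
$0\le\theta\le1$. On this event, \eqref{curv} therefore gives
\[
Q(\hd)\ge G(\hd)\ge(x/b_1)^2G(\bm v)\ge\{\nu-o_p(1)\}x^2,
\]
and \eqref{basic} gives $\{\nu-\mu-o_p(1)\}x\le B_n$. Since $\P(x>b_1)\to0$, we conclude that
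$x=O_p(\lambda\sqrt s)$. Substituting this into \eqref{basic} yields $\|\hd\|_1=O_p(s\lambda)$.
\qed

\end{document}
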